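# Spurious local minimizers of data-independent zero-norm surrogates beyond the Donoho–Tanner curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the zero-norm has a surrogate that recovers more signals than the $l_1$-norm and still has no spurious local minimizers. The surrogate may be any lower semicontinuous real function that attains its infimum on polyhedra and does not depend on the data. No convexity, separability or symmetry is assumed, and lifted formulations such as exact penalties of MPECs are covered. Let $A$ be a large $m\times n$ Gaussian matrix and draw a random sign pattern with $k$ nonzero entries, where $m/n$ is bounded away from $0$ and $k/m$ from $0$ and $1$. Consider the event that, for some signal conforming to the pattern, there is a local minimizer with constant relative error. We prove that its probability is at least a constant times the probability that $l_1$-norm minimization fails on the pattern. The amplitudes of the signal may depend on $A$. Consequently, at every undersampling ratio, the weak Donoho–Tanner curve is the exact threshold for the existence of such a surrogate that, with probability tending to one, has no spurious local minimizer for any signal conforming to the pattern.

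**Key words:** zero-norm minimization; exact penalty; spurious local minimizers; phase transition; random polytopes.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let $b=Ax$ be the measurements of an unknown sparse vector $x$. The direct way to look for $x$ is the zero-norm problem
$$\min_z\{\|z\|_0:\ Az=b\}.\tag{1}$$
Bi, Liu and Pan [2] wrote (1) as a mathematical program with equilibrium constraints (MPEC). They proved that, for all large $\rho$, its global solutions are those of
$$\min_{z,v}\{\langle e,e-v\rangle+\rho\langle v,|z|\rangle:\ Az=b,\ 0\le v\le e\},\tag{2}$$
where $e$ is the vector of ones. Minimizing over $v$ turns (2) into a problem of the form
$$\min_z\{R(z):\ Az=b\}\tag{3}$$
with $R(z)=\sum_i\min\{1,\rho|z_i|\}$. The $l_1$-norm and the $l_p$ and logarithmic penalties are other choices of the regularizer $R$. Exactness concerns global minimizers, whereas a descent method can only be expected to find a local one. One would therefore like an $R$ for which $x$ is the only local minimizer of (3). We call any other local minimizer *spurious*.

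The benchmark is the $l_1$-norm. For a sign pattern $s\in\{0,\pm1\}^n$, the signals conforming to $s$ form the cone
$$K(s):=\{x:\ s_ix_i\ge0\text{ for all }i,\ \ x_i=0\text{ whenever }s_i=0\}.$$
We say that $l_1$ *fails on* $s$ if some $x\in K(s)$ is not the unique minimizer of the $l_1$-norm on $\{z:Az=Ax\}$. Let $A$ be Gaussian, let $s$ have $k$ nonzero entries, and let $m/n\to\delta$ and $k/m\to\tau$. The failure probability then jumps from $0$ to $1$ at the weak Donoho–Tanner curve $\tau=\tau_W(\delta)$ [1, 4, 6].

The general limitations known to us concern convex regularizers. Celentano and Montanari [3] bounded from below the error of a broad class of convex penalties. Traonmilin, Gribonval and Vaiter [18] proved that the $l_1$-norm is optimal among coercive continuous convex functions for criteria based on restricted isometry. They also proposed comparing regularizers by their probability of success for a random null space, a comparison they report only for weighted $l_1$-norms in $\mathbb R^3$.

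For nonconvex problems, Loh and Wainwright [12] showed that all stationary points of certain separable penalized estimators are accurate when $m$ exceeds a large multiple of $k\log n$. Zhang, Wainwright and Jordan [19] constructed special matrices for which separable penalties have bad local minimizers. Gamarnik and Zadik [8] found barriers in the least squares landscape over sparse binary vectors. These results leave open whether a more cleverly designed nonconvex or lifted formulation could pass the Donoho–Tanner curve without creating spurious local minimizers.

In this paper we show that it cannot, if it is to give the same guarantee as the $l_1$-norm. Let $R$ be lower semicontinuous and attain its infimum on polyhedra. Let $A$ be Gaussian and let $s$ be an independent, uniformly random pattern with $k$ nonzero entries. If $\alpha n\le m<n$, $\alpha m\le k\le(1-\alpha)m$ and $n$ is large, Theorem 5.1 gives
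$$\mathbb P\left(\begin{array}{c}\text{for some }0\ne x\in K(s),\text{ problem (3) with }b=Ax\\ \text{has a local minimizer }z\text{ with }\|z-x\|\ge\kappa\|x\|\end{array}\right)\ \ge\ c\,\mathbb P(l_1\text{ fails on }s),\tag{4}$$
where $c,\kappa>0$ depend only on $\alpha$. This identifies the entire curve $\tau_W$ as the threshold for this class of regularizers. Since (4) also holds when its right side is exponentially small, none of them has a better failure exponent than the $l_1$-norm.

The result has three restrictions. First, $R$ may depend on $m,n,k$ but not on $A$, $b$ or $s$. Second, beyond the curve we obtain a failure probability bounded away from zero, and we do not prove that it tends to one. Third, the amplitudes of $x$ may depend on $A$. Guarantees based on null space conditions hold for all amplitudes in this sense. For amplitudes chosen independently of $A$, the curve can be passed by reweighting [11] or by message passing with nonconvex thresholding [5], and (4) does not contradict those results.

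The proof has three steps. We show that the $l_1$ failure event is an exact mixture of families of instances, where all instances in a family arise by removing one direction from a common matrix with $m+1$ rows. We then choose signals that surround a common point. If almost all instances in the family were free of spurious local minimizers, one could descend around a closed polygon, which is impossible.

The last step is in the spirit of the acyclicity arguments of revealed preference theory [10]. The choice of signals draws on Maurey's unbiased sparsification [14] and on the disintegration of mean-zero laws studied by Pinelis [13].

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th coordinate vector. A Gaussian matrix has independent $N(0,1)$ entries, and $\varphi,\Phi$ are the standard normal density and distribution function. For an index set $J$, the matrix $A_J$ consists of the corresponding columns, and vectors in $\mathbb R^J$ are extended by zero to $\mathbb R^n$.

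## 2 Regularizers and descent cycles

In this section we fix the class of regularizers and prove the two deterministic facts that we need about them.

**Definition 2.1.** A function $R:\mathbb R^n\to\mathbb R$ is *admissible* if it is lower semicontinuous and attains its infimum on every nonempty polyhedron. Given $A$ and $\kappa>0$, it is *$\kappa$-trapped on $s$* if there are $0\ne x\in K(s)$ and a local minimizer $z$ of (3) with $b=Ax$ such that $\|z-x\|\ge\kappa\|x\|$.

Every coercive lower semicontinuous real function is admissible. So are the zero-norm and every minimum of finitely many nonnegative, finite, polyhedral convex functions. The last class contains the regularizer coming from (2).

**Remark 2.1.** Auxiliary variables do not remove local minimizers. Suppose that $R(z)=\min\{G(z,v):(z,v)\in\Omega\}$, that $\bar z$ is a local minimizer of (3), and that $\bar v$ attains $R(\bar z)$. For feasible $(z,v)$ with $z$ near $\bar z$,
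$$G(z,v)\ge R(z)\ge R(\bar z)=G(\bar z,\bar v).$$
Hence our results apply to every data-independent lifted formulation whose marginal function $R$ is admissible.

The minimum of $R$ over a linear system intersected with a closed ball is a Borel function of the data. It follows that the value functions below are Borel and the events are analytic or coanalytic. They are therefore measurable for the completed measures that we use.

**Lemma 2.1.** *Let $R$ be admissible, let $M\in\mathbb R^{(m+1)\times n}$ have full row rank, and put*
$$f_M(\mu):=\min\{R(z):\ Mz=M\mu\}.$$
*Let $x=\mu+h$ with $d:=Mh\ne0$, and let $A=QM$, where the rows of $Q$ form an orthonormal basis of $d^\perp$. Then either*
$$f_M(\mu+th)<f_M(\mu)\quad\text{for all }0<t\le1/2,\tag{5}$$
*or (3) with $b=Ax$ has a local minimizer $z$ such that $\langle d,M(x-z)\rangle\ge\|d\|^2/2$.*

**Proof.** A point $z$ is feasible exactly when $Mz=M\mu+\ell(z)d$ for a scalar $\ell(z)$, which is affine in $z$. Moreover, $\langle d,M(x-z)\rangle=(1-\ell(z))\|d\|^2$.

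Suppose that no local minimizer has $\ell(z)\le1/2$, and fix $0<t\le1/2$. The function $R$ attains its minimum over the feasible points with $\ell(z)\le t$. Every minimizer has $\ell(z)=t$, since otherwise it would be a local minimizer of (3). Thus the minimum equals $f_M(\mu+th)$. The value $f_M(\mu)$ is attained at a point with $\ell(z)=0$, so it is strictly larger. $\Box$

The next lemma says that the directions of descent at almost every point lie in a half-space. For a differentiable function with nonzero gradient this is immediate. Here no smoothness is available.

**Lemma 2.2.** *Let $H$ be an affine space of dimension $q\ge1$, let $f:H\to\mathbb R$ be Borel, and let $\nu$ be a $\sigma$-finite Borel measure on $H$. Call $(\mu,x)$ descending if $f(\mu+t(x-\mu))<f(\mu)$ for all $0<t\le1/2$. For Lebesgue almost every $\mu\in H$ there is a nonzero $y\in H-H$ such that*
$$\nu\{x:\ (\mu,x)\text{ is descending and }\langle y,x-\mu\rangle>0\}=0.$$

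**Proof.** Fix affinely independent points $x^0,\dots,x^q$. Let $D$ be the set of interior points $\mu$ of their simplex for which all pairs $(\mu,x^i)$ are descending. We first show that $D$ is null.

Let $a_i(\mu)>0$ be the barycentric coordinates of $\mu$. For $0<\epsilon<1/2$ define
$$\mu^i:=\frac{\mu+\epsilon\sum_{r<i}a_r(\mu)x^r}{1+\epsilon\sum_{r<i}a_r(\mu)},\qquad i=0,\dots,q+1.$$
Then $\mu^0=\mu^{q+1}=\mu$, and $\mu^{i+1}=\mu^i+t_i(x^i-\mu^i)$ with $0<t_i<\epsilon$. If all $\mu^i$ belonged to $D$, we would get $f(\mu)<f(\mu)$.

Suppose that $D$ contains a compact set $D'$ of positive measure. Choose an open set $U\supset D'$ with $|U\setminus D'|<|D'|/(2q)$. As $\epsilon\to0$, the maps $\mu\mapsto\mu^i$ converge to the identity in $C^1$ on the simplex. For small $\epsilon$ they are injective, have Jacobian at least $1/2$, and send $D'$ into $U$. For each $1\le i\le q$, the set $\{\mu\in D':\mu^i\notin D'\}$ then has measure at most $2|U\setminus D'|$. Hence some $\mu\in D'$ has all $\mu^i\in D'$, a contradiction. So $D$ is null.

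Call a finite tuple *bad for $\mu$* if all its members form descending pairs with $\mu$ and its convex hull has $\mu$ in its interior. By Carathéodory's theorem, each tuple is bad for only a null set of $\mu$. By Fubini's theorem, for almost every $\mu$ the bad tuples of each length $r$ form a $\nu^{\otimes r}$-null set.

Fix such a $\mu$, and let $X$ be the support of the restriction of $\nu$ to the points $x$ with $(\mu,x)$ descending. If the required $y$ did not exist, $\mu$ would be interior to the convex hull of finitely many points of $X$. This remains true when those points are slightly perturbed, so the bad tuples would have positive measure. $\Box$

## 3 Decomposition of the $l_1$ failure event

In this section we describe exactly the law of a Gaussian matrix at the moment when $l_1$ recovery is lost. Write
$$\psi_s(h):=\langle s,h\rangle-\sum_{i:\,s_i=0}|h_i|.$$
For $x\in K(s)$ we have $\|x-h\|_1-\|x\|_1\ge-\psi_s(h)$, with equality when $\operatorname{sign}(x)=s$ and $h$ is small. Thus $l_1$ fails on $s$ if and only if $\psi_s(h)\ge0$ for some $0\ne h\in\operatorname{Null}(A)$.

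Almost surely, every $m$ columns of $A$ are independent, and no vector of $\operatorname{Range}(A^T)$ has $m+1$ entries of modulus one. We assume both properties from now on.

Let $s'$ be a pattern with support $S$ of size $l<m$. Let $j\notin S$, $\varepsilon=\pm1$ and $s=s'+\varepsilon e_j$. Then $\psi_s(h)-\psi_{s'}(h)=\varepsilon h_j+|h_j|\ge0$. We call $(s',j,\varepsilon)$ *pivotal* if $l_1$ fails on $s$ but not on $s'$.

**Lemma 3.1.** *The triple $(s',j,\varepsilon)$ is pivotal if and only if there are $h\in\operatorname{Null}(A)$ and $v\in\operatorname{Range}(A^T)$ such that $\varepsilon h_j=1$, the support $J$ of $h$ has $m+1$ elements and contains $S\cup\{j\}$, and*
$$v_S=s'_S,\qquad v_i=-\operatorname{sign}(h_i)\ \ (i\in J\setminus(S\cup\{j\})),\qquad |v_i|<1\ \ (i=j\text{ or }i\notin J).\tag{6}$$
*In that case the pair $(h,v)$ is unique.*

**Proof.** Put $\psi^\circ(h):=\psi_{s'}(h)+|h_j|$, which does not involve $h_j$, and consider
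$$\max\{\psi^\circ(h):\ Ah=0,\ \varepsilon h_j=1\}.\tag{7}$$

Suppose that the triple is pivotal. Some null vector has $\psi_s\ge0>\psi_{s'}$, which forces $\varepsilon h_j>0$. Hence the linear program (7) is feasible, and its value is attained and lies in $[-1,1)$. Let $h$ be a maximizer. The optimality conditions give $v\in\operatorname{Range}(A^T)$ such that $v_S=s'_S$ and, for $i\notin S\cup\{j\}$, we have $|v_i|\le1$ and $v_ih_i=-|h_i|$. Since $\langle v,h\rangle=0$, the value of (7) is $-\varepsilon v_j$, so $|v_j|\le1$.

The vector $h$ has at least $m$ nonzero entries other than $h_j$, and $|v_i|=1$ at each of them. As $v$ has at most $m$ entries of modulus one, there are exactly $m$ such indices, they include $S$, and (6) holds.

Conversely, let $(h,v)$ be as in the statement. Every $h'\in\operatorname{Null}(A)$ satisfies
$$\psi^\circ(h')\le\sum_{i\ne j}v_ih'_i=-v_jh'_j .$$
Equality holds for $h'=h$, and it requires $h'$ to vanish outside $J$. Therefore $h$ is the unique maximizer of (7), and $v$ is determined by its $m$ entries on $J\setminus\{j\}$.

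Moreover, $\psi_{s'}(h')\le-v_jh'_j-|h'_j|\le0$. Equality throughout forces $h'$ to be supported on $J\setminus\{j\}$, hence $h'=0$. Finally, $\psi_s(h)=1-\varepsilon v_j>0$. So the triple is pivotal. $\Box$

The next lemma is the central observation. After one row is added in the right way, the law of the matrix no longer depends on $h$.

**Lemma 3.2.** *Let $|J|=m+1$, and let $w,h\in\mathbb R^J$ be nonzero and orthogonal. Let $A$ be Gaussian conditioned on $\operatorname{Null}(A_J)=\mathbb Rh$. Let $\mathcal C$ be the event that the solution $y$ of $A_J^Ty=w$ satisfies $\|A_{J^c}^Ty\|_\infty<1$. Let $M\in\mathbb R^{(m+1)\times n}$ have density proportional to*
$$|\det M_J|\cdot\mathbf 1\{\|M_{J^c}^TM_J^{-T}w\|_\infty<1\}\tag{8}$$
*with respect to the Gaussian law. Put $d=Mh$, and let the rows of $Q$ be a uniformly random orthonormal basis of $d^\perp$. Then the following statements hold.*

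**(a)** *$\mathbb P(\mathcal C)$ does not depend on $h$, and the law of $A$ given $\mathcal C$ is that of $QM$.*

**(b)** *$M^Td/\|d\|=rh/\|h\|+g$, where $r=\|d\|/\|h\|$ has the $\chi_{m+2}$ law and $g$ is a standard Gaussian vector in $h^\perp\subset\mathbb R^n$.*

**Proof.** First let $M$ be Gaussian. Then $d$ is independent of the restriction of $M$ to $h^\perp$. By rotational invariance, $r$, $g$ and $A':=QM$ are independent, $r$ has the $\chi_{m+1}$ law, and $g$ and the rows of $A'$ are independent standard Gaussian vectors in $h^\perp$. Also,
$$|\det M_J|=r\,\det(A'_JA_J'^T)^{1/2}.$$

We use the linear Blaschke–Petkantschin formula [17, Theorem 7.2.1] for $m$ vectors in $\mathbb R^{m+1}$. It says that, given their span, $m$ independent standard Gaussian vectors have the Gaussian law in that span, reweighted by the volume of the parallelepiped they generate. Hence, after reweighting by $|\det M_J|$, the matrix $A'$ has the law of $A$. The variable $r$ becomes $\chi_{m+2}$, and $r,g,A'$ remain independent.

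Now put $y^\circ=M_J^{-T}w$. Since $\langle y^\circ,d\rangle=\langle w,h\rangle=0$, we can write $y^\circ=Q^Ty$, and then $M^Ty^\circ=A'^Ty$. So the event in (8), which does not involve $h$, is exactly the event $\mathcal C$ for $A'$. Conditioning on it proves both statements. $\Box$

Now let $(s',j,\varepsilon)$ be uniformly random with $|S|=l$, independently of $A$. On the pivotal event take $(h,v)$ from Lemma 3.1, and rescale $h$ by a positive factor so that its length is an independent $\chi_{m+1}$ variable. Put
$$I:=J\setminus\{j\},\qquad w:=v_J,\qquad\theta:=w_j\in(-1,1).$$

**Proposition 3.1.** *Condition on the pivotal event and on $(J,j,w)$, and change the signs of coordinates so that $w_I=e$. Then $s=\sum_{i\in S}e_i+\operatorname{sign}(h_j)e_j$, and the following statements hold.*

**(a)** *With respect to counting measure on the $l$-subsets of $I$ times Lebesgue measure on $w^\perp\subset\mathbb R^J$, the pair $(S,h)$ has density proportional to*
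$$|h_j|\prod_{i\in J}\varphi(h_i)\prod_{i\in I\setminus S}\mathbf 1\{h_i<0\}.\tag{9}$$

**(b)** *One may realize $A$ as $QM$, where $M$ has the law (8) and is independent of $(S,h)$.*

**Proof.** By uniqueness in Lemma 3.1, the pivotal event is a disjoint union over the values of $(J,j,w_I,S)$. Fix such values with $w_I=e$.

Let $\tilde h$ span $\operatorname{Null}(A_J)$, with an independent uniform sign and an independent $\chi_{m+1}$ length. It is a standard Gaussian vector in $\mathbb R^J$. Requiring $\tilde h$ to have the orientation of $h$ only conditions on an independent fair sign. With this requirement, the corresponding part of the pivotal event is described by
$$\varepsilon=\operatorname{sign}(\tilde h_j),\qquad \tilde h_i<0\ \ (i\in I\setminus S),\qquad\theta=-\frac{\sum_{i\in I}\tilde h_i}{\tilde h_j}\in(-1,1),$$
together with $\mathcal C$ for $w=(e,\theta)$.

All triples $(s',j,\varepsilon)$ have the same prior probability. By Lemma 3.2(a), $\mathbb P(\mathcal C\mid\tilde h)$ depends only on $\theta$, so it has no effect once $\theta$ is fixed. Replacing one coordinate $\tilde h_i$, $i\in I$, by $\theta$ introduces the Jacobian $|\tilde h_j|$. This proves (a). Part (b) follows from Lemma 3.2(a), because (8) involves neither $S$ nor $h$. $\Box$

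## 4 Balanced splitting of the null vector

In this section we write $h=x-\mu$ with $x\in K(s)$, in such a way that $\mu$ does not reveal a half-space containing $h$. We begin with one coordinate.

**Lemma 4.1.** *Let $p$ be a probability density with mean zero such that $C_0^{-1}\varphi(t-\beta)\le p(t)\le C_0\varphi(t-\beta)$, where $|\beta|\le C_0$. A variable $\xi$ with density $p$ can be coupled with a variable $\mu>0$ so that:*

**(a)** *$\mu=-\xi$ when $\xi<0$, and $(\mu,\xi)$ has a joint density on $\{\xi>0\}$;*

**(b)** *$\mathbb E(\xi\mid\mu)=0$;*

**(c)** *$\mu/C\le|\xi|\le C\mu$, where $C$ depends only on $C_0$.*

**Proof.** The measures $t\,p(-t)\,dt$ and $t\,p(t)\,dt$ on $(0,\infty)$ have the same mass. Let $G_-$ and $G_+$ be their normalized distribution functions, and put $\Lambda_\pm=\log(G_\pm/(1-G_\pm))$. For each integer $i$, the cells $\{\lfloor\Lambda_-\rfloor=i\}$ and $\{\lfloor\Lambda_+\rfloor=i\}$ have equal mass under the respective measures. Coupling the measures independently within corresponding cells gives a density $\Gamma(a,t)$ with marginals $a\,p(-a)$ and $t\,p(t)$.

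The bounds on $p$ give $\Lambda_\pm(t)=2\log t+O(1)$ for $t\le1$ and $\Lambda_\pm(t)=t^2/2+O(t)$ for $t\ge1$. Wherever $\Gamma(a,t)>0$ we have $|\Lambda_-(a)-\Lambda_+(t)|\le1$, and hence $a/C\le t\le Ca$.

Set $\mu=-\xi$ on $\{\xi<0\}$, and give $(\mu,\xi)$ the density $\Gamma(a,t)/t$ on $\{\xi>0\}$. Then $\xi$ has density $p$, and (a) and (c) hold. Part (b) is the identity $-a\,p(-a)+\int\Gamma(a,t)\,dt=0$. $\Box$

In the rest of the paper $\alpha\in(0,1/2)$. The positive constants $c,C$, and the meaning of "large", depend only on $\alpha$.

**Lemma 4.2.** *Let $m$ be large, $\alpha m\le l\le(1-\alpha)m$ and $|\theta|<1$, and let $(S,h)$ have the law (9). Then $(S,h)$ can be coupled with a set $F\subset I$ and a vector $\mu\in\mathbb R^J$ so that, with $x:=\mu+h$, the following statements hold.*

**(a)** *$x_S\ge0$, $x_{I\setminus S}=0$, $x_jh_j>0$ and $\|\mu\|\le C\|h\|+2\sqrt m$.*

**(b)** *Given $F\ne\emptyset$, and for any $i_0\in F$, the pair $(\mu,x_{J\setminus\{i_0\}})$ has a density with respect to $\mathrm{Leb}^{\otimes(m+1)}\otimes(\delta_0+\mathrm{Leb})^{\otimes m}$, where $\delta_0$ is the unit mass at zero.*

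**(c)** *There is a measurable function $D(F,\mu)\ge0$, vanishing when $F=\emptyset$, such that $\mathbb ED\ge c$ and*
$$\mathbb P(\langle y,h\rangle>0\mid F,\mu)\ge D(F,\mu)\quad\text{for all }0\ne y\in w^\perp.$$

**Proof.** *Step 1: a product law.* Put $\tau=l/m$ and choose $\beta>0$ such that
$$\tau=1-\frac{\beta\,\Phi(-\beta)}{\varphi(\beta)}.\tag{10}$$
The right side is continuous, with limits $1$ at $0$ and $0$ at $\infty$. So $\beta$ exists and lies in a compact subset of $(0,\infty)$ determined by $\alpha$.

Under a law $\mathbb P_0$, let $(B_i,h_i)$, $i\in I$, be independent, with densities
$$q_1(t)=\tau\varphi(t-\beta)\ \text{ on }\{B_i=1\},\qquad q_0(t)=\frac{1-\tau}{\Phi(-\beta)}\varphi(t-\beta)\mathbf 1\{t<0\}\ \text{ on }\{B_i=0\}.$$
Then $\mathbb E_0B_i=\tau$, and $\mathbb E_0h_i=\beta-(1-\tau)\varphi(\beta)/\Phi(-\beta)=0$ by (10). Let $h_j$ be independent of these, with density proportional to $|t|\varphi(t-\beta\theta)$. Put $S=\{i:B_i=1\}$.

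On $\{|S|=l\}$, the density of $\mathbb P_0$ is a constant times the expression (9) times $\exp(\beta\langle w,h\rangle)$. Hence the required law $\mathbb P$ is obtained by restricting this density to
$$|S|=l,\qquad\langle w,h\rangle=0.\tag{11}$$
The normalizing constant $Z$ is $\mathbb P_0(|S|=l)$ times the conditional density of $\langle w,h\rangle$ at zero. The first factor is at most $C/\sqrt m$. Given $S$, the sum $\langle w,h\rangle$ contains $l$ independent $N(\beta,1)$ terms, so the second factor is at most $(2\pi l)^{-1/2}$. Thus $Z\le C/m$.

*Step 2: the coupling.* Let $\eta=\tau\varphi(1+\beta)$, so that $\eta\le q_1$ on $[-1,1]$. Given $(S,h)$, apply the following rules independently over the coordinates, under both $\mathbb P_0$ and $\mathbb P$.

If $i\in S$ and $|h_i|\le1$, put $i$ in $F$ with probability $\eta/(2q_1(h_i))$. No other index belongs to $F$. Under $\mathbb P_0$, each $i\in I$ lies in $F$ with probability $\eta$, and in that case $h_i$ is uniform on $[-1,1]$. Otherwise $h_i$ has the density
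$$p=\frac{q_0+q_1-\frac\eta2\mathbf 1_{[-1,1]}}{1-\eta},$$
which satisfies the hypotheses of Lemma 4.1.

For $i\in F$, draw $\mu_i$ uniformly from $[1,2]$. For $i\in I\setminus F$, draw $\mu_i$ from the conditional law in Lemma 4.1 given $\xi=h_i$. Draw $\mu_j$ uniformly from $(-|h_j|,|h_j|)$.

Part (a) follows from these rules. Under $\mathbb P_0$ and given $F$, the pairs $(\mu_i,x_i)$ are independent, and each has a density with respect to $\mathrm{Leb}\otimes(\delta_0+\mathrm{Leb})$. Imposing (11) determines $h_{i_0}$ and multiplies the law of the other variables by a bounded factor. This proves (b).

*Step 3: comparison of the two laws.* Let $O=(F,\mu,h_{J\setminus F})$ and $T=\sum_{i\in J\setminus F}w_ih_i$. Under $\mathbb P_0$ and given $O$, the vector $h_F$ is uniform on $[-1,1]^F$, and the $B_i$ are independent of one another and of $h_F$. Their success probabilities lie in $[c,1-c]$ whenever $i\notin F$ and $h_i<0$.

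Let $g_r$ be the density of a sum of $r$ independent uniform variables on $[-1,1]$. On $\{F\ne\emptyset\}$, the $\mathbb P$-law of $O$ has density
$$W=Z^{-1}g_{|F|}(-T)\,\mathbb P_0(|S|=l\mid O)$$
with respect to its $\mathbb P_0$-law. Under $\mathbb P$ and given $O$, the vector $h_F$ is uniform on
$$\Big\{u\in[-1,1]^F:\ \sum_{i\in F}u_i=-T\Big\}.\tag{12}$$

For a small fixed $c_0>0$ and a constant $L$ to be chosen, let $\mathcal G$ be the event
$$|F|\ge\frac{\eta m}2,\quad \operatorname{Var}_0(|S|\mid O)\ge c_0m,\quad |T|\le L\sqrt m,\quad\big|\mathbb E_0(|S|\mid O)-l\big|\le L\sqrt m .$$
Chebyshev's inequality gives $\mathbb P_0(\mathcal G^c)\le C/L^2+C/m$.

We use two local limit theorems. First, $\sqrt{r/3}\,g_r(t\sqrt{r/3})\to\varphi(t)$ uniformly in $t$ [7, Section XV.5]. Second, a sum $N$ of independent Bernoulli variables with variance $\sigma^2$ satisfies
$$\sup_{i\in\mathbb Z}\big|\sigma\,\mathbb P(N=i)-\varphi((i-\mathbb EN)/\sigma)\big|=O(1/\sigma)$$
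with an absolute constant [15]. Together with $Z\le C/m$, they give
$$W\ge c_L>0\quad\text{on }\mathcal G,\tag{13}$$
where $c_L$ and the required size of $m$ depend only on $\alpha$ and $L$. For such $m$, the set (12) is a convex body of dimension $|F|-1\ge1$ on $\mathcal G$.

*Step 4: half-spaces.* Fix $F\ne\emptyset$, a vector $\mu$ with $|\mu_j|\le1$, and $0\ne y\in w^\perp$. Let $\bar y$ be the average of the entries of $y_F$, and put $y'=y-\bar yw\ne0$. On $w^\perp$,
$$\langle y,h\rangle=X+\langle y'_F,h_F\rangle,\qquad X:=\sum_{i\in J\setminus F}y'_ih_i .$$

The centroid of (12) has equal entries, so $\langle y'_F,\cdot\rangle$ vanishes there. By Grünbaum's inequality [9], each side of a hyperplane through the centroid of a convex body contains at least a fraction $\exp(-1)>1/3$ of its volume. Hence, given $O$ in $\mathcal G$, we have $\langle y'_F,h_F\rangle\ge0$ with $\mathbb P$-probability at least $1/3$. The same holds with strict inequality if $y'_F\ne0$.

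Next write $X=X_1+y'_jh_j$. Under $\mathbb P_0$ and given $(F,\mu)$, the terms of $X_1$ are independent, centered and of bounded kurtosis, by Lemma 4.1. Thus $\mathbb E_0X_1^4\le C(\mathbb E_0X_1^2)^2$, where all moments are conditional. If $X_1$ is not identically zero, Hölder's inequality yields
$$\mathbb P_0(X_1>0\mid F,\mu)\ge\frac{(\mathbb E_0|X_1|)^2}{4\,\mathbb E_0X_1^2}\ge\frac{(\mathbb E_0X_1^2)^2}{4\,\mathbb E_0X_1^4}\ge c .$$
The variable $h_j$ is conditionally independent of $X_1$, with density proportional to $\varphi(t-\beta\theta)\mathbf 1\{|t|>|\mu_j|\}$. It takes each sign with probability at least $c$.

Therefore $\mathbb P_0(X>0\mid F,\mu)\ge c_1$ whenever $y'_{J\setminus F}\ne0$, where $c_1\in(0,1)$ does not depend on $L$. In the remaining case, $X=0$ and $y'_F\ne0$. In both cases (13) gives the inequality in (c) with
$$D(F,\mu):=\frac{c_L\big(c_1\mathbf 1\{|\mu_j|\le1\}-\mathbb P_0(\mathcal G^c\mid F,\mu)\big)_+}{3\,\mathbb E_0(W\mid F,\mu)},$$
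understood as zero when the numerator vanishes. Finally,
$$\mathbb ED\ge\frac{c_L}3\big(c_1\mathbb P_0(|\mu_j|\le1)-\mathbb P_0(\mathcal G^c)\big).$$
Since $\mathbb P_0(|\mu_j|\le1)\ge c$, choosing first $L$ and then $m$ large completes the proof. $\Box$

## 5 Comparison with $l_1$-norm minimization

In this section we combine the preceding results. Throughout, $A$ is Gaussian and $R$ is a fixed admissible function.

**Proposition 5.1.** *Let $n$ be large, $\alpha n\le m<n$ and $\alpha m\le l\le(1-\alpha)m$. Let $(s',j,\varepsilon)$ be uniformly random as in Section 3. There are $c,\kappa>0$, depending only on $\alpha$, such that*
$$\mathbb P\big(R\text{ is }\kappa\text{-trapped on }s'+\varepsilon e_j\ \big|\ (s',j,\varepsilon)\text{ is pivotal}\big)\ge c .$$

**Proof.** Condition also on $(J,j,w)$. Sign changes preserve admissibility, so we may assume that $w_I=e$. Generate $(S,h,F,\mu)$ by Lemma 4.2, take an independent $M$ with the law (8), and put $A=QM$. By Proposition 3.1, this gives the correct conditional law of $(A,s)$. By Lemma 4.2(a), $x=\mu+h$ is a nonzero element of $K(s)$.

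Condition further on $M$, on $F\ne\emptyset$, and on the common value of $\langle w,\mu\rangle$ and $\langle w,x\rangle$. Then $\mu$ and $x$ lie in a fixed hyperplane $H\subset\mathbb R^J$. For $i_0\in F$, the entries other than $i_0$ are affine coordinates on $H$. By Lemma 4.2(b), the pair $(\mu,x)$ has a density with respect to the product of Lebesgue measure on $H$ and a $\sigma$-finite measure $\nu$ on $H$.

Apply Lemma 2.2 to the restriction of $f_M$ to $H$. For almost every $\mu$ there is $0\ne y\in w^\perp$ such that (5) fails almost surely on $\{\langle y,h\rangle>0\}$. Since $M$ is independent of $(h,F,\mu)$, Lemma 4.2(c) gives
$$\mathbb P\big(\text{(5) fails}\big)\ge\mathbb ED\ge c .$$

When (5) fails, Lemma 2.1 provides a local minimizer $z$. In the notation of Lemma 3.2(b), the Cauchy–Schwarz inequality gives
$$\|x-z\|\ge\frac{r\,\|h\|}{2\sqrt{r^2+\|g\|^2}} .$$
Outside an event of probability $O(1/m)$, we have $r^2\ge m/2$, $\|g\|^2\le2n$ and $\|h\|^2\ge m/2$. Then $\|x-z\|\ge\sqrt{\alpha/20}\,\|h\|$, while Lemma 4.2(a) gives $\|x\|\le C\|h\|$. The result follows. $\Box$

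Let $p_k$ be the probability that $l_1$ fails on a pattern with $k$ nonzero entries. By symmetry it does not depend on the pattern. The next lemma lets us ignore very sparse pivotal patterns.

**Lemma 5.1.** *There is $\gamma\in(0,\alpha/2)$, depending only on $\alpha$, such that $p_{\lceil\gamma m\rceil}\le p_k/2$ whenever $n$ is large, $\alpha n\le m<n$ and $\alpha m\le k\le m$.*

**Proof.** For $|J|=m+1$, the space $\operatorname{Null}(A_J)$ is spanned by a standard Gaussian vector $h$. Take $J$ containing the support of a pattern $s$ with $k$ nonzero entries. If $s_ih_i\ge1$ on that support and $|h_i|\le\alpha$ elsewhere, then $\psi_s(h)\ge k-\alpha m\ge0$. Hence $p_k\ge c^{m+1}$.

Now let $s$ have support $S$ of size $k_0=\lceil\gamma m\rceil\le2\gamma m$. Every null vector is a sum of null vectors of minimal support whose nonzero entries agree with it in sign [16]. The function $\psi_s$ is additive over such a sum. So failure on $s$ implies that, for some $J$ with $m+1$ elements,
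$$\sum_{i\in J\cap S}|h_i|\ge\sum_{i\in J\setminus S}|h_i| .$$
For $\lambda=\gamma^{-1/2}$ we have $\mathbb E\exp(\lambda|h_i|)\le2\exp(\lambda^2/2)$ and $\mathbb E\exp(-\lambda|h_i|)\le1/\lambda$. Markov's inequality and a union bound give
$$p_{k_0}\le2^n\big(2\exp(\lambda^2/2)\big)^{k_0}\lambda^{-m/2}\le\big(6\cdot2^{1/\alpha}\gamma^{1/4}\big)^m .$$
This is at most $c^{m+1}/2$ when $\gamma$ is small enough. $\Box$

We can now prove the main result.

**Theorem 5.1.** *For every $\alpha\in(0,1/2)$ there are $c,\kappa>0$ and $n_0$ with the following property. Let*
$$n\ge n_0,\qquad\alpha n\le m<n,\qquad\alpha m\le k\le(1-\alpha)m .$$
*Let $A$ be an $m\times n$ Gaussian matrix, and let $s$ be an independent, uniformly random sign pattern with $k$ nonzero entries. Then every fixed admissible $R$ satisfies*
$$\mathbb P(R\text{ is }\kappa\text{-trapped on }s)\ \ge\ c\,\mathbb P(l_1\text{ fails on }s).$$

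**Proof.** Reveal the nonzero entries of $s$ in a uniformly random order, obtaining patterns $s^0,s^1,\dots,s^k=s$. Let $\mathcal P_l$ be the event that $l_1$ fails on $s^{l+1}$ but not on $s^l$. Failure is monotone along this chain, so these events are disjoint and $\mathbb P(\mathcal P_l)=p_{l+1}-p_l$. Since $K(s^{l+1})\subset K(s)$, a regularizer trapped on $s^{l+1}$ is trapped on $s$.

Take $\gamma$ from Lemma 5.1, put $k_0=\lceil\gamma m\rceil$, and apply Proposition 5.1 with $\gamma$ in place of $\alpha$. We obtain
$$\mathbb P(R\text{ is }\kappa\text{-trapped on }s)\ge c\sum_{l=k_0}^{k-1}\mathbb P(\mathcal P_l)=c\,(p_k-p_{k_0})\ge\frac c2\,p_k .\qquad\Box$$

The weak Donoho–Tanner curve has the parametrization
$$\delta=\frac{2\varphi(\beta)}{\beta+2\varphi(\beta)-2\beta\Phi(-\beta)},\qquad\tau_W(\delta)=1-\frac{\beta\,\Phi(-\beta)}{\varphi(\beta)},\qquad\beta>0 .$$
If $m/n\to\delta\in(0,1)$ and $k/m\to\tau\in(0,1)$, then $p_k\to0$ for $\tau<\tau_W(\delta)$ and $p_k\to1$ for $\tau>\tau_W(\delta)$ [1, 4, 6]. Combining this with Theorem 5.1 and the convexity of the $l_1$-norm gives the threshold.

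**Corollary 5.1.** *Let $m/n\to\delta\in(0,1)$ and $k/m\to\tau\in(0,1)$, and let $A$ and $s$ be as in Theorem 5.1. Call a deterministic sequence of admissible regularizers benign if, with probability tending to one, every $x\in K(s)$ is the only local minimizer of (3) with $b=Ax$.*

**(a)** *If $\tau<\tau_W(\delta)$, the $l_1$-norm is benign.*

**(b)** *If $\tau>\tau_W(\delta)$, no such sequence is benign. More precisely, every such sequence is $\kappa$-trapped on $s$ with probability at least $c$ for all large $n$, where $c,\kappa>0$ depend only on $\delta$ and $\tau$.*

Theorem 5.1 also has a geometric reading. The patterns on which $l_1$ fails correspond to the $(k-1)$-faces of the cross-polytope that are lost under projection by $A$ [4, 6]. Multiplying the inequality by $2^k\binom nk$ shows, under the same hypotheses, that the expected number of patterns on which $R$ is trapped is at least $c$ times the expected number of lost faces. Thus the usual bound for recovering all $k$-sparse vectors, obtained by making this expectation tend to zero, cannot be improved by changing the regularizer either.

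**Remark 5.1.** Two features of the theorem cannot be dropped. Suppose that $m\ge2k$, so that $A$ is almost surely injective on the set $\Sigma$ of $k$-sparse vectors.

First, the conclusion must concern local minimizers. The sum of the $n-k$ smallest magnitudes is admissible and independent of the data, and every $x\in\Sigma$ is its unique global minimizer on $\{z:Az=Ax\}$.

Second, $R$ cannot be allowed to depend freely on $A$. By Tietze's theorem, the inverse of $A$ on $A\Sigma$ extends to a continuous map $\Delta$ with $A\Delta(b)=b$ for all $b$. The coercive function $R(z)=\|z-\Delta(Az)\|+\|Az\|$ has no spurious local minimizer for any $x\in\Sigma$.

Since $\tau_W(\delta)\to0$ as $\delta\to0$, both constructions work far beyond the curve.

## 6 Conclusions

We compared all admissible data-independent surrogates of the zero-norm, including lifted and exact penalty formulations, with the $l_1$-norm for Gaussian matrices in the proportional regime. When every signal conforming to a random sign pattern must be the only local minimizer, the $l_1$-norm has the smallest failure probability up to a constant factor, and the weak Donoho–Tanner curve is the exact threshold. A guarantee for such a surrogate beyond the curve must therefore use something more, such as assumptions on the amplitudes, a particular starting point, or a continuation scheme like that of [2].

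Three questions remain open. We do not know whether the probability in Corollary 5.1(b) tends to one. For the simultaneous recovery of all $k$-sparse vectors, we compared expected numbers of lost patterns, but not the probabilities of losing at least one. Finally, our decomposition uses the polyhedral structure of the $l_1$-norm, so an analogue for rank minimization needs a different argument.
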